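# Look-Ahead Iterative Deepening: The Exact Price of Increasing the Budget in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit methods for hyperparameter optimization (HPO), such as Successive Halving and Hyperband, need a budget, which often has to be raised afterwards. Brandt et al. (2023) proposed to continue the old run instead of restarting it. Their sufficient budget for one continuation is at least $eH\ln n$, where $n$ is the number of configurations and $H$ is the complexity of the instance. We determine the optimal *total* budget when it may be raised any number of times. For error probability $\delta\to0$, $n\to\infty$, and a per-configuration limit of at least $n$, it equals

$$(1+o(1))\,H\Big(\sqrt{\ln n}+\sqrt{\min\{\ln n,\ \ln\ln(1/\delta)\}}\Big)^2 .$$

Thus, at polynomially small error, raising the budget in hindsight is free to leading order, whereas deterministic methods lose a factor of exactly 4. Our algorithm runs miniature versions of its future stages on random subsamples. It also handles growing pools of configurations and extends to Hyperband.

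## 1. Introduction

Multi-fidelity HPO methods train many configurations briefly and a few for a long time. The budget they need depends on how quickly the learning curves separate, which is rarely known beforehand. A user therefore tries a budget and increases it if the result is unsatisfactory.

Brandt, Wever, Iliadis, Bengs and Hüllermeier (2023) designed Iterative Deepening Hyperband for this situation. Their main theorem gives a budget that suffices for one continuation of Successive Halving. It does not count the earlier runs, or the amount by which the last increase overshoots. With the standard doubling trick, these two effects cost a factor of 4.

Caching old evaluations need not remove this factor. A larger budget admits new configurations, and these can displace the ones on which the earlier budget was spent. We show that a small random sample predicts almost all such displacements before the budget is spent. This leads to *Look-Ahead Iterative Deepening Successive Halving* (LID-SH), for which we prove three results.

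1. Along a schedule of growing pools and budgets, all stages together cost little more than the budget of the last stage (Theorem 6.2).
2. For a fixed pool and fixed confidence, $(1+o(1))H\ln n$ pulls in total suffice, without knowledge of the budget (Theorem 6.3).
3. The resulting trade-off between budget and confidence is optimal, including the leading constant (Theorem 6.4).

## 2. Hyperparameter Optimization

We use the non-stochastic bandit model of Jamieson and Talwalkar (2016). A configuration is an *arm* $i$ with a loss sequence $\ell_{i,1},\ell_{i,2},\dots$ fixed in advance. The $t$-th pull of the arm costs one unit and reveals $\ell_{i,t}$. We call $t$ the *depth*. Observations are stored, so no pull is paid for twice. Arms are compared at a common depth, with ties broken by distinct keys attached to the arms.

Let $R\in\mathbb N\cup\{\infty\}$ be the maximal depth. Put $\nu_i=\ell_{i,R}$ if $R<\infty$. Otherwise put $\nu_i=\lim_t\ell_{i,t}$, which is assumed to exist. For the analysis, number the $n$ arms so that $\nu_1\le\dots\le\nu_n$, and write $\Delta_i=\nu_i-\nu_1$.

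An *envelope* is a non-increasing function $\gamma$ with $|\ell_{i,t}-\nu_i|\le\gamma(t)$ for all $i$ and $t\le R$. Let $\gamma^{-1}(x)=\min\{t\ge1:\gamma(t)<x\}$, with $\min\emptyset=\infty$. For $\epsilon>0$, define

$$\tau_i=\min\Big\{R,\ \gamma^{-1}\big(\max\{\epsilon/4,\Delta_i/2\}\big)\Big\},\qquad H_\epsilon=\max_{2\le i\le n} i\,\tau_i .$$

Then $H_\epsilon\ge n$ for $n\ge2$. For $n=1$ we set $H_\epsilon=1$. An arm is *good* if $\Delta_i\le\epsilon/2$. The strict inequality in $\gamma^{-1}$ only serves to handle tied losses. For instances without ties, all our results also hold with the customary "$\le$".

An *anytime algorithm* chooses its pulls without knowing the budget, $\gamma$ or $\epsilon$. For every $B$, it recommends an arm on the basis of its first $B$ pulls.

## 3. Hyperband and Iterative Deepening

### 3.1 Successive Halving and Hyperband

Successive Halving (SH; Karnin et al., 2013) repeatedly keeps the best $1/\eta$ fraction of its arms and multiplies their depth by $\eta$. Hyperband (Li et al., 2018) runs several copies of SH, called brackets, on random pools of different sizes.

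### 3.2 Iterative Deepening

Brandt et al. (2023) enlarge the pool and continue an earlier SH run in one of three ways, called discarding, preserving and efficient. Their Theorem 6.2 states that the continuation returns a good arm if its budget is at least

$$z=\eta\lceil\log_\eta n\rceil\max_{2\le i\le n}i(1+\tau_i)\ \ge\ e\,H_\epsilon\ln n .$$

For the discarding and preserving variants, their cost analysis guarantees only that the first round of the old run is reused. The efficient variant reuses everything, but it does not satisfy the stated guarantee. Appendix B gives a counterexample with 16 arms. We seek the guarantee and nearly complete reuse together.

## 4. Related Work

The closest work is Brandt et al. (2023) and its successor on incremental SH (Brandt et al., 2024). The form of the budget $z$ goes back to Jamieson and Talwalkar (2016) and Li et al. (2018), who handle unknown budgets by doubling. Brandt et al. (2022) prove lower bounds for non-stochastic combinatorial bandits. To our knowledge, the leading constant for an unknown budget has not been determined before.

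For stochastic rewards, anytime methods are analyzed by Zhao et al. (2023), Komiyama et al. (2025) and Hwang and Park (2026). Their guarantees rely on independent samples and do not apply to arbitrary learning curves.

Restarting a fixed-budget method is an instance of online bidding. Its optimal ratio is 4 for deterministic strategies and $e$ in expectation for randomized ones (Chrobak et al., 2008). LID-SH goes below both. Our lower bound has to cover algorithms that reuse work in any way, which requires a layered version of the bidding problem.

We borrow several ideas:

- The harmonic allocation is that of Successive Rejects (Audibert et al., 2010).
- Estimating rank thresholds from a subsample goes back at least to Floyd and Rivest (1975). Streeter (2019) learns quantile-based stopping rules from earlier runs.
- The easy case of our lower bound changes one arm at a time, as in Carpentier and Locatelli (2016).
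- We fix a random seed by the union bound argument of Adleman (1978).

## 5. Look-Ahead Iterative Deepening

### 5.1 Stages

A *schedule* specifies, for each stage $j\ge0$, a pool size $n_j$, a maximal depth $R_j$ and a real *width* $h_j\ge n_j$. We require that $n_j$, $R_j$ and $h_j/n_j$ are non-decreasing, and that $h_{j+1}\ge(1+\sigma)h_j$ for some $\sigma>0$. The schedule is known, but the stage at which the user stops is not.

The pool $\mathcal P_j$ consists of the first $n_j$ arms of a list. Stage $j$ admits at most $h_j/t$ arms to depth $t$. For $h\ge n$,

$$\sum_{t\le\min\{R,h\}}\min\{n,h/t\}\le h\,(1+\ln\min\{n,R\}).\tag{1}$$

Indeed, the sum is at most $h\sum_{t\le R}1/t$, and also at most $\int_0^h\min\{n,h/x\}\,dx$. So stage $j$ alone costs at most $h_jL_j$, where $L_j=1+\ln\min\{n_j,R_j\}$.

### 5.2 Pilots

Given $\alpha\in(0,1]$ and $\delta\in[0,1)$, set

$$M=\frac{1+\sigma}{\sigma\alpha},\qquad p=\frac1{4M^2},\qquad m=\Big\lceil\frac6{\alpha^2}\ln\frac{12M^2}{\alpha^2\delta}\Big\rceil,\qquad G=1+\ln\frac mp .$$

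For $\delta=0$, set $m=G=\infty$.

*Pilot* $k$ is a miniature of stage $k$. Its sample consists of the first $s_k=\lceil pn_k\rceil$ arms, and its width is $g_k=(1+\alpha)s_kh_k/n_k$. It has steps $i=s_k,s_k-1,\dots,m+1$, and no steps if $s_k\le m$. Step $i$ brings the $i$ surviving sample arms to depth $t_{k,i}=\lfloor g_k/i\rfloor$. It then rejects the worst of them at that depth, denoted $w_{k,i}$.

Stage $j$ consults the pilots in the window $W_j=\{k\ge j:h_k\le Mh_j\}$. It stops every arm that one of these pilots would stop.

> **Algorithm 1 (LID-SH).** For $j=0,1,2,\dots$:
>
> 1. For each $k\in W_j$, carry out the outstanding steps of pilot $k$ whose depth is less than $R_j$.
> 2. Set $A_1=\mathcal P_j$. For $t=1,2,\dots$:
>    - Bring every arm of $A_t$ to depth $t$, using stored observations where possible.
>    - If $t=R_j$, set $A_{t+1}=\emptyset$. Otherwise take the best $\lfloor h_j/(t+1)\rfloor$ arms of $A_t$ at depth $t$, or all of $A_t$ if it is smaller. Let $A_{t+1}$ consist of those that are strictly better at depth $t$ than every $w_{k,i}$ with $k\in W_j$ and $t_{k,i}=t$.
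>    - If $A_{t+1}=\emptyset$, output the best arm of $A_t$ at depth $t$ and end the stage.

## 6. Theoretical Results

We first bound the budget of LID-SH, then show that the bound is optimal, and finally turn to Hyperband. All proofs are in Appendix A.

### 6.1 Look-Ahead Successive Halving

**Assumption 6.1.** For each $j$, conditionally on the set $\mathcal P_j$ with its losses and keys, its arms are listed in uniformly random order.

This places no restriction on the learning curves. It holds for i.i.d. configurations with i.i.d. uniform keys, and for any fixed pool after one shuffle. It is not needed when $\delta=0$.

**Theorem 6.2 (Cumulative cost of LID-SH).** *Under Assumption 6.1, for each stage $j$, the following statements hold together with probability at least $1-\delta$.*

*(a) For every $\epsilon>0$ such that the instance $(\mathcal P_j,R_j)$ has $H_\epsilon\le h_j$, stage $j$ outputs a good arm of that instance.*

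*(b) The number of pulls from the start of stage $0$ to the end of stage $j$, pilots included, is at most*

$$h_j\Big((1+5\alpha)L_j+\frac{\min\{G,L_j\}}{\sigma}\Big).$$

For $\delta=0$ and $h_j=H_\epsilon$, one continuation costs at most $H_\epsilon L_j$, which is less than $z$ for every $n\ge2$. That gain comes from the harmonic allocation and from resuming training, both of which are known. The new part is (b). Since $G$ does not depend on $j$, the entire history costs at most $1+5\alpha+o(1)$ times the single-stage budget $h_jL_j$ as $L_j\to\infty$.

As increases are now cheap, they can be made in small steps, which also removes the overshoot. This gives our main upper bound.

**Theorem 6.3 (Sufficient budget over all extensions).** *Fix $n\ge2$, $R$ and $\delta\in[0,1)$, and put*

$$L=1+\ln\min\{n,R\},\qquad \Gamma=\min\{L,\ \ln\ln(e/\delta)+6\ln L+9\}.$$

*With parameters depending only on $n$, $R$ and $\delta$, LID-SH is an anytime algorithm with the following property. For every instance with $n$ arms, every $\epsilon>0$ and every total budget*

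$$B\ \ge\ \big(\sqrt{L+5}+\sqrt\Gamma\big)^2H_\epsilon,$$

*its recommendation at budget $B$ is good with probability at least $1-\delta$.*

For fixed $\delta>0$ and $L\to\infty$, this budget is $H_\epsilon\big(L+O(\sqrt{L\ln L})\big)$.

### 6.2 Optimality

Fix maximal depths $R=R(n)\ge n$, possibly infinite. Let $C^*(n,\delta)$ be the infimum of all $C$ for which some anytime algorithm has the following guarantee: for all $n$-armed instances, all $\epsilon>0$ and all $B\ge CH_\epsilon$, its recommendation at budget $B$ is good with probability at least $1-\delta$.

**Theorem 6.4 (Exact price of an unknown budget).** *Suppose that $\delta_n\to0$ and $\min\{1,\ \ln\ln(1/\delta_n)/\ln n\}\to\beta$, where $\delta_n=0$ gives the value $1$. Then*

$$\lim_{n\to\infty}\frac{C^*(n,\delta_n)}{\ln n}=\big(1+\sqrt\beta\big)^2 .$$

For $\beta=0$, the lower bound holds even for algorithms that know $B$ and $H_\epsilon\le n$ on the hard instances. So advance knowledge of the budget does not improve the leading constant. For $\beta=1$, the constant is 4. Hence no deterministic way of reusing evaluations has a better worst-case leading constant than restarting Successive Rejects with doubled budgets.

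### 6.3 Look-Ahead Hyperband

Let $\eta\ge2$ be an integer and $R_j=h_j=\eta^j$. Bracket $b$ opens at stage $b$. It runs LID-SH with $\sigma=\eta-1$ on $\eta^{j-b}$ i.i.d. configurations at stage $j$. After each stage, the bracket winners are trained to depth $R_j$ and the best is returned.

**Corollary 6.5.** *Fix a stage $j$, $R=\eta^j$, $\epsilon>0$ and $\delta\in(0,1)$. Let $\nu_*$ be the infimum of the loss at depth $R$ over all configurations. Suppose that a sampled configuration has loss at most $\nu_*+\epsilon/2$ at depth $R$ with probability $\pi>0$. Fix one bracket with at least $\ln(1/\delta)/\pi$ configurations. With probability at least $1-(j+2)\delta$, stages $0,\dots,j$ together use at most*

$$(j+1)R\,\Big((1+5\alpha)\big(1+\tfrac12\ln R\big)+G+2\Big)$$

*pulls, and, if the pool of that bracket has $H_\epsilon\le R$, the returned configuration has loss at most $\nu_*+\epsilon$.*

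For comparison, the single-stage budgets of the brackets at stage $j$ add up to $(j+1)R(1+\frac12\ln R)$.

## 7. Conclusion and Future Work

The price of raising the budget in hindsight is $(1+\sqrt\beta)^2$, where $\beta$ measures the required confidence on a doubly logarithmic scale. Random pilots attain this price.

Our results are theoretical, and the gain over doubling is asymptotic. With our unoptimized constants, $\Gamma<L$ requires $L$ to be about 30 or more. Tuning the pilots for practical pool sizes remains to be done. Other open questions are the second-order term and the exact constant when $R$ is much smaller than $n$.

## References

- Adleman, L. Two theorems on random polynomial time. FOCS, 1978.
- Audibert, J.-Y., Bubeck, S., Munos, R. Best arm identification in multi-armed bandits. COLT, 2010.
- Brandt, J., Bengs, V., Haddenhorst, B., Hüllermeier, E. Finding optimal arms in non-stochastic combinatorial bandits with semi-bandit feedback and finite budget. NeurIPS, 2022.
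- Brandt, J., Wever, M., Iliadis, D., Bengs, V., Hüllermeier, E. Iterative Deepening Hyperband. arXiv:2302.00511, 2023.
- Brandt, J., Wever, M., Bengs, V., Hüllermeier, E. Best arm identification with retroactively increased sampling budget for more resource-efficient HPO. IJCAI, 2024.
- Carpentier, A., Locatelli, A. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.
- Chrobak, M., Kenyon, C., Noga, J., Young, N. Incremental medians via online bidding. Algorithmica, 2008.
- Floyd, R., Rivest, R. Expected time bounds for selection. CACM, 1975.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. JASA, 1963.
- Hwang, S., Park, J. Box Thirding: Anytime best arm identification under insufficient sampling. arXiv:2602.18186, 2026.
- Jamieson, K., Talwalkar, A. Non-stochastic best arm identification and hyperparameter optimization. AISTATS, 2016.
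- Karnin, Z., Koren, T., Somekh, O. Almost optimal exploration in multi-armed bandits. ICML, 2013.
- Komiyama, J., Jang, K., Honda, J. Rate-optimal design for anytime best arm identification. arXiv:2510.23199, 2025.
- Li, L., Jamieson, K., DeSalvo, G., Rostamizadeh, A., Talwalkar, A. Hyperband: A novel bandit-based approach to hyperparameter optimization. JMLR, 2018.
- Streeter, M. Bayes optimal early stopping policies for black-box optimization. arXiv:1902.08285, 2019.
- Zhao, Y., Stephens, C., Szepesvári, C., Jun, K.-S. Revisiting simple regret: Fast rates for returning a good arm. ICML, 2023.

## A. Proofs

### A.1 Proof of Theorem 6.2

The Chernoff bounds for binomial variables also hold for a hypergeometric variable $X$, since its moment generating function is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). We use them in the following form:

- If $\mathbb EX\le\mu$ and $0<\alpha\le1$, then $\Pr(X\ge(1+\alpha)\mu)\le e^{-\alpha^2\mu/3}$.
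- If $\mathbb EX=\mu\ge u$, then $\Pr(X\le u)\le e^{-(\mu-u)^2/(2\mu)}$.

The growth of the widths gives

$$\sum_{k:\,h_k\le x}h_k\le\frac{1+\sigma}\sigma x=\alpha Mx,\qquad \sum_{k<j}h_k\le\frac{h_j}\sigma.\tag{2}$$

In particular, $|W_j|\le M^2$.

Consider a pilot $k$ that has at least one step and satisfies $h_k\le Mh_j$. Then $s_k\ge2$, so $s_k\le2pn_k$. Also $n_k\le Mn_j$, because $n_k$ and $h_k/n_k$ are non-decreasing. Therefore

$$s_k\le n_j,\qquad g_k\le4ph_k.\tag{3}$$

Condition on the set $\mathcal P_j$. By (3), the sample of each such pilot is a uniformly random $s_k$-subset of $\mathcal P_j$. A pilot's decisions do not depend on when its steps are executed. We may therefore regard all $w_{k,i}$ as defined, extending finite loss sequences by constants if necessary.

**Step 1: Pilots reject only arms of high rank.** Let $E_1$ be the event that, for all $k\in W_j$ and all steps $i$, the rank of $w_{k,i}$ in $\mathcal P_j$ at depth $t=t_{k,i}$ exceeds $h_j/(t+1)$.

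Fix $k$ and $i$. Let $X$ count the sample arms whose rank in $\mathcal P_j$ at depth $t$ is at most $h_j/(t+1)$. Since $h_j/n_j\le h_k/n_k$ and $t+1>g_k/i$,

$$\mathbb EX\le\frac{s_kh_j}{n_j(t+1)}\le\frac{g_k}{(1+\alpha)(t+1)}<\frac i{1+\alpha}.$$

If $w_{k,i}$ is counted by $X$, then so are all $i$ survivors, and $X\ge i$. This has probability at most $e^{-\alpha^2i/6}$. Summing over $k$ and $i>m$ gives

$$\Pr(E_1^c)\le6M^2\alpha^{-2}e^{-\alpha^2m/6}.$$

**Step 2: Few arms pass a pilot.** For an integer $u\ge m$, let $U_u$ be the set of arms in $\mathcal P_j$ that are strictly better than $w_{j,i}$ at depth $t_{j,i}$ for every step $i>u$. Let $E_2$ be the event that

$$|U_u|\le(1+\alpha)\,u\,n_j/s_j\qquad\text{for all }u\ge m.$$

For $u\ge s_j$ this inequality is trivial.

For $u<s_j$, we inspect the arms of $\mathcal P_j$ one at a time, each time revealing whether the arm belongs to the sample of pilot $j$. There are phases $i=s_j,\dots,m+1$. In phase $i$ we repeatedly inspect the worst uninspected arm at depth $t_{j,i}$, until we find a sample arm. After the last phase we inspect the remaining arms in a fixed order.

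By induction, the uninspected sample arms at the start of phase $i$ are the pilot's $i$ survivors, and the phase ends with $w_{j,i}$. Hence the uninspected set after phase $u+1$ is $U_u$, and it contains exactly $u$ sample arms.

Each inspected arm is determined by the previous answers. The answers therefore form a uniformly random arrangement of $s_j$ ones and $n_j-s_j$ zeros. Put $v=\lfloor(1+\alpha)un_j/s_j\rfloor+1$. If $|U_u|\ge v$, then $v\le n_j$ and the last $v$ answers contain at most $u$ ones. The number of ones among them is hypergeometric with mean at least $(1+\alpha)u$. So this event has probability at most $e^{-\alpha^2u/4}$. Summing over $u\ge m$ gives

$$\Pr(E_2^c)\le5\alpha^{-2}e^{-\alpha^2m/6}.$$

By the choice of $m$, we have $\Pr(E_1\cap E_2)\ge1-\delta$. For $\delta=0$, both events hold vacuously. From now on, assume $E_1\cap E_2$.

**Step 3: Correctness.** Let $\hat\imath$ be the output, and let $t$ be the last depth with $1\in A_t$. We may assume $\hat\imath\ne1$. The set $A_{t+1}$ is an initial segment of $A_t$ in the order at depth $t$. Whether or not it is empty, $\hat\imath$ therefore beats arm $1$ at depth $t$. Thus $\Delta_{\hat\imath}\le2\gamma(t)$, and $\Delta_{\hat\imath}=0$ if $t=R_j$.

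Suppose $t<R_j$, and let $r\ge2$ be the rank of arm $1$ in $\mathcal P_j$ at depth $t$. Arm $1$ was removed either by the capacity $\lfloor h_j/(t+1)\rfloor$ or by a pilot. In both cases $r>h_j/(t+1)$, using $E_1$ in the second. Hence $r\tau_r\le H_\epsilon\le h_j<r(t+1)$. So $\tau_r\le t<R_j$, and

$$2\gamma(t)<\max\{\epsilon/2,\Delta_r\}.$$

The best $r$ arms at depth $t$ include one with index at least $r$. That arm beats arm $1$, so $\Delta_r\le2\gamma(t)$. It follows that $2\gamma(t)<\epsilon/2$, which proves (a).

If there are no ties, then $\Delta_r<2\gamma(t)$. The same argument then works with the non-strict definition of $\gamma^{-1}$.

**Step 4: Cost.** We split the pulls into three groups.

*Pilots.* Every pilot started so far has $h_k\le Mh_j$. It has brought at most $\min\{s_k,\lfloor g_k/t\rfloor\}$ arms to depth $t$, and only for $t<R_j$. By (1)–(3), all pilots together cost at most $4p\,\alpha M^2h_jL_j=\alpha h_jL_j$.

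*Old stages*, meaning those with $h_k<h_j/M$. By (1) and (2), they cost at most $\alpha h_jL_j$.

*Recent stages*, meaning those $k\le j$ with $j\in W_k$. Write $A_t^{(k)}$ for the set $A_t$ of stage $k$, taken to be empty after that stage ends. Let $V_t$ be the union of these sets over the recent stages. These stages cost at most $\sum_{t\le\min\{R_j,h_j\}}|V_t|$.

For $t\le g_j/m$, put $u=\lfloor g_j/t\rfloor\ge m$. Every step $i>u$ of pilot $j$ has depth less than $t$. Every recent stage that reaches depth $t$ has applied these steps, so $V_t\subseteq U_u$. By $E_2$,

$$|V_t|\le(1+\alpha)^2\min\{n_j,h_j/t\}.$$

For $t>g_j/m$, we use $|V_t|\le\min\{n_j,h_j/t\}+\sum_{k<j}|A_t^{(k)}|$. Since $g_j\ge ph_j$, each $k<j$ satisfies

$$\sum_{t>g_j/m}|A_t^{(k)}|\le h_k\sum_{ph_j/m<t\le h_j}\frac1t\le h_kG .$$

The left side is also at most $h_kL_j$. By (1) and (2), the recent stages therefore cost at most

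$$(1+\alpha)^2h_jL_j+h_j\min\{G,L_j\}/\sigma.$$

Adding the three groups and using $(1+\alpha)^2\le1+3\alpha$ proves (b). ∎

### A.2 Proof of Theorem 6.3

Shuffle the arms and choose

$$n_j=n,\quad R_j=R,\quad \alpha=1/L,\quad\sigma=\sqrt{\Gamma/(L+5)},\quad h_j=(1+\sigma)^jn .$$

Since $\Gamma\ge1$, we have $M=L(1+1/\sigma)\le(1+\sqrt6)L^{3/2}$, so $M^2\le12L^3$. For $\delta>0$, it follows that

$$m\le1+6L^2\ln(144L^5/\delta)\le31L^3\ln(e/\delta),$$

and hence

$$G\le1+\ln\big(1488L^6\ln(e/\delta)\big)\le9+6\ln L+\ln\ln(e/\delta).$$

Thus $\min\{G,L\}\le\Gamma$, which also holds for $\delta=0$. The cost bound of Theorem 6.2 is then at most $h_j\Lambda$, where

$$\Lambda=L+5+\Gamma/\sigma=(1+\sigma)(L+5).$$

At budget $B$, let $j$ be the largest index with $h_j\Lambda\le B$. Recommend the output of stage $j$ if this index exists and the stage has finished, and any arm otherwise.

The hypothesis on $B$ says exactly that $B\ge(1+\sigma)\Lambda H_\epsilon$. Since $H_\epsilon\ge h_0$, the index $j$ exists. Since $h_{j+1}\Lambda>B$, we have $h_j>H_\epsilon$. The index $j$ is not random, so Theorem 6.2 applies. With probability at least $1-\delta$, stage $j$ has finished and its output is good. ∎

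### A.3 A layered bidding lemma

In the following problem, $K$ blocks hold bids that must be ordered and must meet a growing demand. The first $K'$ blocks pay for every new bid in full. The others pay only for their current bid.

**Lemma A.1.** *Let $0<\beta\le1$, $1\le c<(1+\sqrt\beta)^2$ and $\kappa=(1-(\sqrt c-\sqrt\beta)^2)/c>0$. Let $0<h_0<\dots<h_J$, and let $K\ge K'\ge\beta K$ be positive integers. Let $x_j(b)\ge h_j$, for $0\le j\le J$ and $1\le b\le K$, be non-decreasing in both $j$ and $b$. Define*

$$Z_j=\frac1K\Big(\sum_{b\le K'}\ \sum_{v\in\{x_0(b),\dots,x_j(b)\}}v+\sum_{b>K'}x_j(b)\Big),$$

*where the inner sum runs over distinct values. If $Z_0\le ch_0$ and $Z_j\le ch_{j-1}$ for all $j\ge1$, then $h_J/h_0\le ce^{1/\kappa}$.*

*Proof.* We first postpone every bid until it is needed. Put $y_j(0)=h_j$. For $1\le b\le K'$, let $y_j(b)$ be the smallest element of $\{x_0(b),\dots,x_J(b)\}$ that is at least $y_j(b-1)$. For $b>K'$, let $y_j(b)=y_j(K')$.

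Induction on $b$ shows that $y_j(b)$ exists, satisfies $h_j\le y_j(b)\le x_j(b)$, and is non-decreasing in both arguments. For $b\le K'$, the values $y_0(b),\dots,y_j(b)$ lie in $\{x_0(b),\dots,x_j(b)\}$. Replacing $x$ by $y$ therefore does not increase any $Z_j$, and we make this replacement. The blocks whose bid changes from $j-1$ to $j$ now form an initial segment $\{1,\dots,k\}$, with $0\le k<K'$ or $k=K$.

Let $F_j=\frac1K\sum_by_j(b)$, $S_j=Z_j-F_j$ and $\phi_j=S_j/Z_j\in[0,1]$. Thus $S_j$ is the normalized cost of the superseded bids. Fix $j\ge1$, and write $\Delta Z=Z_j-Z_{j-1}$ and $\Delta S=S_j-S_{j-1}$. Every previous bid satisfies $y_{j-1}(b)\ge h_{j-1}\ge Z_j/c$. There are two cases.

- If $k<K'$, put $w=k/K$ and $\theta=1$. Monotonicity in $b$ gives $\Delta Z\le wF_j$.
- If $k=K$, put $w=1$ and $\theta=K'/K$. Then $\Delta Z=F_j-(1-\theta)y_{j-1}(K')$.

In both cases $\theta\in[\beta,1]$, and

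$$\Delta Z\le w\Big(1-\phi_j-\frac{1-\theta}c\Big)Z_j,\qquad\Delta S\ge\frac{w\theta}cZ_j .$$

Since $c\kappa\le1-(\sqrt c-\sqrt\theta)^2$, we have $0\le1+\kappa-(1-\theta)/c\le2\sqrt{\theta/c}$. The inequality $xy\le(x+y)^2/4$ now gives

$$(\phi_j+\kappa)\Big(1-\phi_j-\frac{1-\theta}c\Big)\le\frac\theta c .$$

So $\Delta S\ge(\phi_j+\kappa)\Delta Z$, and consequently

$$\phi_j-\phi_{j-1}=\frac{\Delta S-\phi_j\Delta Z}{Z_{j-1}}\ge\kappa\frac{\Delta Z}{Z_{j-1}}\ge\kappa\ln\frac{Z_j}{Z_{j-1}} .$$

Summing over $j$ yields $1\ge\kappa\ln(Z_J/Z_0)\ge\kappa\ln\big(h_J/(ch_0)\big)$. ∎

### A.4 Proof of Theorem 6.4

The upper bound follows from Theorem 6.3, because $L=1+\ln n$ and $\Gamma/\ln n\to\beta$.

For the lower bound, take $\epsilon=1$. Every instance on which we invoke the algorithm's guarantee has no tied losses, is constant from depth $n$ on, and has exactly one good arm.

For an instance with envelope $\gamma$, let $N(t)=|\{i:\Delta_i\le2\gamma(t)\}|$. We use the following criterion:

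$$\text{if } h\ge n\text{ and }(t+1)N(t)\le h\text{ whenever }N(t)\ge2,\text{ then }H_\epsilon\le h.\tag{4}$$

To see this, let $i\ge2$. If $\tau_i=1$, then $i\tau_i\le n$. Otherwise $t=\tau_i-1$ satisfies $2\gamma(t)\ge\Delta_i$, so $i\tau_i\le N(t)(t+1)$.

**Step 1: The case $\beta=0$.** Let arm $i$ have constant loss $3^i$. For $i\ge2$, form an alternative instance by setting the loss of arm $i$ to zero from depth $t_i=\lfloor n/i\rfloor$ on. Its envelope is $3^i$ before depth $t_i$ and zero afterwards, so $N(t)=i$ for $t<t_i$. By (4), all these instances have $H_\epsilon\le n$.

Consider an algorithm that errs with probability at most $\delta$ on each of them at budget $B$. Run it on the original instance. The event that it recommends arm $1$ and pulls arm $i$ fewer than $t_i$ times has the same probability on alternative $i$, where it is an error. Hence arm $i$ receives at least $t_i$ pulls with probability at least $1-2\delta$. Taking expectations,

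$$B\ge(1-2\delta)\sum_{i=2}^n\lfloor n/i\rfloor\ge(1-2\delta)\,n(\ln n-2).$$

This gives $C^*(n,\delta_n)\ge(1-o(1))\ln n$.

**Step 2: Parameters for $\beta>0$.** Suppose, for a contradiction, that for infinitely many $n$ some algorithm achieves the factor $C=c_0\ln n$, where $1\le c_0<(1+\sqrt\beta)^2$. Choose the following constants, in this order and independently of $n$:

- $\rho>1$ and $0<\beta_1<\beta_2<\beta$ with $c:=\rho^2c_0<(1+\sqrt{\beta_1})^2$;
- an integer $J$ with $\rho^J>ce^{1/\kappa}$, where $\kappa$ comes from Lemma A.1 for $(\beta_1,c)$;
- $P=\lceil\rho^J\rceil$, $D=2J+3$ and $A=1+\ln(PD+D+2)$;
- an integer $q\ge2$ with $\ln q-A>(\ln q)/\rho$.

Put

$$K=\lfloor\log_q(n/2)\rfloor,\qquad K'=\lceil\beta_2K\rceil,\qquad h_j=\rho^jn,\qquad B_j=\lceil c_0h_j\ln n\rceil.$$

**Step 3: The instances.** A *label* $(b,j,i)$ consists of a block $1\le b\le K$, a cohort $0\le j\le J$ and a position $1\le i\le q^b$. Put

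$$d_b=\frac n{Dq^{b-1}},\qquad\xi(j,i)=3^{\,i-(j+1)n}\in(0,1).$$

The *template* of this label is the loss sequence

$$t\mapsto\begin{cases}3^b+\xi(j,i),&t+1\le d_b,\\ 2\cdot3^b+\xi(j,i),&t+1>d_b.\end{cases}$$

Initially, each label of cohort $0$ is assigned to one arm, which follows its template. This uses at most $2q^K\le n$ arms. The other arms have distinct constant losses above $3^{K+1}$. The *current cohort* of a block is the latest one assigned to it.

An arm with label $(b,j,i)$ that has been pulled $T$ times has *load*

$$(i+Dq^{b-1})(T+1)\ \text{ if }T+1\le d_b,\qquad\infty\ \text{ otherwise}.$$

To *move* the arm means to give it an unused label and to replace its losses at depths $t>T$ by the new template. This changes no past observation. Our moves will obey three rules:

- Only arms of finite load in current cohorts are moved.
- An arm always moves to a block of smaller index.
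- A block from which an arm is moved is *retired* and never receives another cohort.

The *score* of an arm is the maximum of its present load and its loads just before each of its moves.

**Claim 1.** *Let $a$ be an arm in a current cohort, with $T$ pulls and score at most $h$, where $h\ge n$. If its losses at all depths $t>T$ are replaced by zero, the resulting instance has $H_\epsilon\le h$, and $a$ is its only good arm.*

*Proof.* Every other arm has limit greater than 6, so only $a$ is good.

Let $\psi(t)=\max\{3^b:1\le b\le K,\ t+1\le d_b\}$, with $\max\emptyset=0$. We check that every other arm is within $\psi(t)$ of its limit at depth $t$. This is clear for constant arms and for an arm following its last template. Otherwise the arm follows, at depth $t$, a template of a block $b$ that it later left. Then $t+1\le d_b$ and its loss lies in $(3^b,3^b+1)$. Its limit lies in $(1,3^b)$, because it ends in a smaller block. The difference is thus at most $3^b\le\psi(t)$.

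By the rules for moves, the losses of $a$ are non-increasing. Hence $\gamma(t)=\max\{\psi(t),\ell_{a,t}\}$ is an envelope.

The arms whose last label lies in a block smaller than $b$, together with $a$, number at most $2(J+1)q^{b-1}+1\le Dq^{b-1}$. We verify (4) in three cases.

- *$\gamma(t)=0$.* Then $N(t)=1$.
- *$\gamma(t)=\psi(t)=3^b$.* Only $a$ and the arms in smaller blocks have limit at most $2\cdot3^b$. So $(t+1)N(t)\le d_bDq^{b-1}=n$.
- *$\gamma(t)=\ell_{a,t}=3^b+\xi(j,i)$.* No arm in a larger block, and no constant arm, is counted. An arm with last label $(b,j',i')$ is counted only if $\xi(j',i')\le2\xi(j,i)$. This requires $j'>j$, or else $j'=j$ and $i'\le i$. Block $b$ has no cohort later than $j$, since $a$ either is in its current cohort or retired the block on leaving. So $N(t)\le i+Dq^{b-1}$. Moreover, $t$ is at most the pull count of $a$ when it last held this label. Hence $(t+1)N(t)$ is at most the score of $a$. ∎

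For $0\le k\le J$, call block $b$ *$k$-open* if it is not retired and its current cohort contains at least $2q^{b-1}$ arms of score at most $h_k$. A $k$-open block is also $k'$-open for $k\le k'\le J$.

**Claim 2.** *Suppose block $b$ is neither retired nor $k$-open, and every arm of its current cohort had load at most $h_k$ at each of its moves. Then these arms have received at least $h_k(\ln q-A)$ pulls in total.*

*Proof.* Put $Q=q^{b-1}$ and consider the positions $i\ge PDQ$, with pull counts $T_i$. If $(i+DQ)(T_i+1)\le h_k$, then $T_i+1\le Pn/(PDQ)=d_b$, so that arm has score at most $h_k$. Hence all but fewer than $2Q$ of these positions satisfy $T_i>h_k/(i+DQ)-1$. Omitting the $2Q$ largest terms gives

$$\sum_iT_i\ge h_k\sum_{i=(PD+2)Q}^{qQ}\frac1{i+DQ}-q^b\ge h_k\ln\frac q{PD+D+2}-n\ge h_k(\ln q-A).\qquad∎$$

**Step 4: Fixing the random seed.** Consider the operation that replaces the losses of one arm after some depth $T<n$ by a template. Let $\mathcal F$ be the family of instances obtained from the initial one by at most $2Jq^{K'}$ such operations, followed by one such replacement by zeros. Each operation can be chosen in at most $(J+1)n^3$ ways. Therefore

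$$\ln|\mathcal F|=O(n^{\beta_2}\ln n),\qquad\text{whereas}\qquad\ln(1/\delta_n)\ge n^{\beta-o(1)}.$$

For large $n$, we get $(J+1)|\mathcal F|\delta_n<1$. By a union bound, there is one seed for which the algorithm is correct at budget $B_j$ on every instance in $\mathcal F$ with $H_\epsilon\le h_j$, simultaneously for $j=0,\dots,J$. Fix this seed. The algorithm is now deterministic.

**Step 5: The adversary.** In round $j=0,\dots,J$, run the algorithm up to budget $B_j$.

At the end of round $j$, no block is $j$-open. Otherwise, Claim 1 would give two instances in $\mathcal F$ with $H_\epsilon\le h_j$ that agree with all observations but have different good arms. The recommendation would be wrong on one of them.

Set $k_{-1}(b)=0$. At the end of round $j$, define

$$k_j(b)=\max\Big\{k_{j-1}(b),\ \min\{k\le J:\text{some block }b'\ge b\text{ is }k\text{-open}\}\Big\},$$

where the minimum of the empty set is $J+1$. Then $j+1\le k_j(b)\le J+1$, and $k_j(b)$ is non-decreasing in $j$ and $b$.

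If $j<J$, the adversary now makes two changes.

1. For each $k$ for which a $k$-open block exists, it determines the largest such block $b_k$. It then retires all these blocks.
2. For each non-retired block $b\le K'$ with $k:=k_j(b)\le J$, it creates cohort $j+1$ of block $b$. To do so, it moves there $q^b$ arms of score at most $h_k$ from the current cohort of $b_k$.

In the second change, $b_k$ exists and $b_k\ge b$, by the definition of $k_j(b)$. In fact $b_k>b$, since $b$ is not retired. There are enough arms to move. A source block $b'$ is asked for at most $\sum_{b<b'}q^b\le2q^{b'-1}$ arms in total, and for each $k$ it serves, it has at least that many arms of score at most $h_k$.

The moves obey the three rules. There are at most $2q^{K'}$ of them per round, so the instances used above do belong to $\mathcal F$.

**Step 6: Counting pulls.** At most $J(J+1)$ blocks are ever retired. Restrict attention to the remaining $\tilde K$ blocks, in their original order, and put

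$$x_j(b)=h_{k_j(b)-1}\ge h_j .$$

Suppose $k_j(b)>k_{j-1}(b)$, which is always the case for $j=0$. Then block $b$ is not $(k_j(b)-1)$-open at the end of round $j$. There are two possibilities for its current cohort at that time.

- If $j=0$ or $b>K'$, it is the initial cohort, whose arms have never moved.
- Otherwise it is cohort $j$, created after round $j-1$ from arms of score at most $h_{k_{j-1}(b)}\le x_j(b)$.

In either case, Claim 2 shows that this cohort has received at least $x_j(b)(\ln q-A)$ pulls by the end of round $j$.

No arm leaves a block that is never retired, so different cohorts of these blocks are disjoint. A block $b\le K'$ thus accounts separately for each distinct value of $x_j(b)$, and a block $b>K'$ accounts for its latest value. With $Z_j$ defined as in Lemma A.1 for the $\tilde K$ blocks,

$$\tilde K(\ln q-A)\,Z_j\le B_j .$$

As $n\to\infty$, we have $\tilde K\ln q=(1-o(1))\ln n$. By the choice of $q$, it follows that $Z_j\le\rho c_0h_j$ for all $j$ when $n$ is large. So $Z_0\le ch_0$, and $Z_j\le ch_{j-1}$ for $j\ge1$.

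The fraction of the $\tilde K$ blocks with $b\le K'$ tends to $\beta_2>\beta_1$. Lemma A.1 therefore gives $\rho^J\le ce^{1/\kappa}$, contradicting the choice of $J$. ∎

### A.5 Proof of Corollary 6.5

Apply Theorem 6.2 to each of the $j+1$ brackets. Their values of $L_j$ are $1+s\ln\eta$ for $s=0,\dots,j$, which sum to $(j+1)(1+\frac12\ln R)$. Also $G/\sigma\le G$. Training the winners costs at most $\sum_{k\le j}(k+1)\eta^k\le2(j+1)R$. This gives the cost bound.

The fixed bracket contains no configuration within $\epsilon/2$ of $\nu_*$ with probability at most $(1-\pi)^{\ln(1/\delta)/\pi}\le\delta$. If it contains one and $H_\epsilon\le R=h_j$, then its winner is within $\epsilon$ of $\nu_*$ by Theorem 6.2(a). The returned configuration is at least as good. A union bound over the $j+2$ events completes the proof. ∎

## B. A Counterexample for Efficient Iterative Deepening

Consider Algorithms 2 and 3 of Brandt et al. (2023) with $\eta=2$, old maximal size $64$ and new maximal size $R=128$. Then $B=1024$. Bracket $s=3$ has $n=16$ arms, of which $\tilde n=10$ are old, and it first compares them at depth $16$. The efficient variant makes $\lfloor16/2\rfloor-\lfloor10/2\rfloor=3$ new promotions at that depth.

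Choose the losses as follows:

- One new arm has loss $0.2$ up to depth $16$ and loss $0$ afterwards.
- Three other new arms have constant losses $0.10$, $0.11$ and $0.12$.
- The remaining twelve arms have distinct constant losses in $[0.9,1]$.

Take $\epsilon=0.1$, and let $\gamma(t)=0.2$ for $t\le16$ and $\gamma(t)=0$ afterwards. Then

$$z=8\max\{4\cdot18,\ 16\cdot2\}=576\le B.$$

However, the three promotions go to the arms with losses $0.10$, $0.11$ and $0.12$. The best arm is eliminated, and the returned arm has gap at least $0.1>\epsilon/2$.
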